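# ALMOST EVERYWHERE INCONSISTENCY OF REGRESSION ESTIMATORS OF CHRISTOFFEL–DARBOUX TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isogai (1990) proved pointwise strong consistency of fixed design regression estimators built from delta sequences with bounded absolute integrals. We ask whether series and least squares estimators keep this property at almost every point, as Carleson's theorem suggests. They do not. Take any fixed design on $[0,1]$, any positive weights, any nonrandom degrees tending to infinity and any law of the errors. For a residual set of continuous regression functions, the least squares polynomial is then unbounded at almost every point with probability one. This extends the Erdős–Vértesi theorem from interpolation to smoothing. The same conclusion holds for Isogai's estimator with a delta sequence of bounded Christoffel–Darboux rank, under growth conditions on the kernel and the mesh. For the Dirichlet kernel with mesh $O(1/n)$ and frequency $[n^q]$, $0<q<1$, the critical modulus of continuity for the bias is $1/\log(1/t)$ for the equispaced design and $1/\log\log(1/t)$ for the best design.

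*Key words and phrases:* Nonparametric regression, delta sequences, least squares, orthogonal series, Lebesgue function, almost everywhere divergence.

## 1. Introduction

Consider the regression model on $J=[0,1]$,
$$Y_i=g(x_i)+Z_i,\qquad i=1,\dots,n,$$
where the points $0=x_0\le x_1<\dots<x_n\le x_{n+1}=1$ are nonrandom and may depend on $n$. Put $A_i=(x_{i-1},x_i]$, and let $\gamma(n)$ be the largest length of $A_1,\dots,A_{n+1}$. Isogai (1990) combined the delta sequences of Walter and Blum (1979) with the weights of Gasser and Müller (1979) to form
$$g_n(x)=\sum_{i=1}^nY_i\int_{A_i}\delta_{m(n)}(x,u)\,du. \tag{1.1}$$
He assumed that $g$ is bounded, that the errors are i.i.d. and centered with a moment of order $\alpha>1$, that $\gamma(n)=O(1/n)$, and that $m(n)=[n^q]$ with $0<q<\min(1-1/\alpha,1/2)$. He proved that $g_n(x)\to g(x)$ with probability one (w.p.1) at each continuity point, provided $\{\delta_m\}$ satisfies his Condition A. Two parts of that condition concern us:
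$$\text{A(i)}\quad \sup_m\int_J|\delta_m(x,y)|\,dy<\infty,\qquad\qquad \text{A(iv)}\quad \sup_y|\delta_m(x,y)|=O(m).$$

Isogai lists the orthogonal series method among the earlier approaches, but his examples include no partial sum of a trigonometric or orthogonal polynomial series. This raises two questions. Since A(i) is imposed only point by point, can some system of orthogonal polynomials satisfy it? If not, does consistency survive at almost every $x$? The second seems plausible. The Fourier series of a continuous function converges almost everywhere (Carleson (1966)), and Fourier series regression estimators are consistent almost everywhere under random designs (Greblicki and Pawlak (1985)).

Both answers are negative. For every system of orthogonal polynomials on $J$, A(i) fails almost everywhere. For every fixed design, polynomial least squares of growing nonrandom degree diverges almost everywhere for a generic continuous $g$. So do the classical series estimators (1.1) when $m(n)\to\infty$ and $m(n)\gamma(n)\log n\to0$. The common cause is the Christoffel–Darboux formula.

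The closest earlier results concern interpolation. Grünwald (1936) and Marcinkiewicz (1937) proved divergence for Chebyshev nodes, and Erdős and Vértesi (1980) proved almost everywhere divergence for arbitrary nodes. Erdős and Vértesi (1981) and Vértesi (1982) showed that the Lebesgue function of interpolation is at least of order $\log n$ outside a small set. Tao (2026) obtained sharp bounds for its maximum and its integral over an interval, and Szili and Vértesi (2015) survey barycentric analogues. For reconstruction from more points than coefficients, Adcock *et al.* (2019) and Huang (2026) study instability in the uniform norm. We know of no earlier almost everywhere divergence theorem for least squares with arbitrary design, weights and degree. Our proof does not use the interpolation results, and it recovers the divergence theorem of Erdős and Vértesi as a special case.

Section 2 defines the estimators. Section 3 proves the general theorems. Section 4 applies them and determines the smoothness needed for the Dirichlet kernel.

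## 2. Estimators of Christoffel–Darboux type

Write $J^\circ=(0,1)$ and $|E|$ for Lebesgue measure. Let $C_0(J)$ be the space of continuous functions vanishing at $0$ and $1$. By a *delta sequence* we mean bounded measurable functions $\delta_m$ on $J\times J$ such that $\int_J\delta_m(x,y)\phi(y)\,dy\to\phi(x)$ whenever $x\in J^\circ$ and $\phi$ is smooth with compact support in $J^\circ$. This is slightly less than Isogai requires.

DEFINITION 2.1. Fix $\psi\in C^1(J^\circ)$ with $\psi'>0$. A kernel $k$ has *Christoffel–Darboux (CD) rank at most $r$* if
$$(\psi(x)-\psi(y))\,k(x,y)=\langle a(x),b(y)\rangle\qquad(x,y\in J^\circ,\ x\ne y) \tag{2.1}$$
for measurable $\mathbb R^r$-valued functions $a$ and $b$, with $b$ locally bounded. The variable $y$ may be restricted to a finite set. For a sequence of kernels, $\psi$ is the same throughout.

Such kernels are called integrable in mathematical physics (Its *et al.* (1990)). If $J_0\subset J^\circ$ is a compact interval, an affine function of $\psi$ is a bi-Lipschitz map of $J_0$ onto $J$, and it turns (2.1) into
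$$(x-y)\,k(x,y)=\langle a(x),b(y)\rangle\qquad(x,y\in J,\ x\ne y) \tag{2.2}$$
with $b$ bounded. We call this change of variable *straightening $J_0$*.

For the basic example, let $\mu$ be a finite positive measure with compact support containing at least $m+1$ points. Let $p_0,\dots,p_m$ be its orthonormal polynomials and $K_m(x,y)=\sum_{l\le m}p_l(x)p_l(y)$. The Christoffel–Darboux formula states that
$$(x-y)K_m(x,y)=\tilde p(x)p_m(y)-p_m(x)\tilde p(y), \tag{2.3}$$
where $\tilde p$ is $xp_m(x)$ minus its orthogonal projection onto the polynomials of degree at most $m$. It remains valid when $\mu$ has exactly $m+1$ support points.

We consider linear estimators with nonrandom measurable weights, and write
$$g_n(x)=\sum_{i=1}^nw_{ni}(x)Y_i,\qquad T_ng(x)=\sum_{i=1}^nw_{ni}(x)g(x_i),\qquad T^*g=\sup_n|T_ng|.$$

CONDITION B.

(i) There are kernels $k_n$ of CD rank at most $r$, with $r$ independent of $n$, such that for each compact interval $J_0\subset J^\circ$
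$$\sum_{i:\,x_i\in J_0}|w_{ni}(x)-k_n(x,x_i)|\to0\quad\text{in measure on }J_0 .$$

(ii) $T_n\phi\to\phi$ in measure for all $\phi$ in a subset of $C(J)$ whose uniform closure contains $C_0(J)$.

By *arbitrary errors* we mean real random variables on one probability space which may depend on $n$ but not on $g$. We shall prove that, for many $g$,
$$P\Big(\limsup_{n\to\infty}|g_n(x)|=\infty\ \text{ for almost every }x\in J\Big)=1. \tag{2.4}$$

## 3. Inconsistency

We use the following theorem of Loomis (1946). For a finite signed measure $\sigma$ on $\mathbb R$, the principal value $H\sigma(z)=\mathrm{p.v.}\int(z-y)^{-1}d\sigma(y)$ exists almost everywhere, and
$$|\{|H\sigma|>t\}|\le c_0\|\sigma\|/t \tag{3.1}$$
with an absolute constant $c_0$. We combine it with the familiar fact that a matrix of low rank cannot be close to diagonal (see Alon (2009)).

Let $N=2^s$ with $s\ge1$. For $1\le j\le N$ put $I_j=[(j-1)/N,\,j/N)$ and $I_j^*=[(j-2)/N,\,(j+1)/N)$. Given a kernel $k$, a finite positive measure $\nu$ on $J$ and a Borel set $U$, put
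$$\Lambda(x)=\int_{\{y\in U:\ |x-y|\ge1/N\}}|k(x,y)|\,d\nu(y).$$

LEMMA 3.1. (Mass away from the diagonal) *Let $k$ satisfy* (2.2), *with $k(x,\cdot)\in L^1(\nu)$. Let $\phi_j$ be Borel functions with $|\phi_j|\le1$ which vanish outside $U\cap I_j^*$. Let $L\ge1$, and let $E\subset J$ be a measurable set such that*
$$\Big|\int k(x,y)\phi_j(y)\,d\nu(y)\Big|\ge\frac12\quad\text{and}\quad\Lambda(x)\le L\qquad(x\in E\cap I_j,\ 1\le j\le N).$$
*Then $|E|\le c_1r^3L/s$, where $c_1$ is an absolute constant.*

PROOF. For $z\in I_j$ let $\beta(z)=H(\phi_jb\,\nu)(z)\in\mathbb R^r$, and put $M(x,z)=\langle a(x),\beta(z)\rangle$. Delete from $E$ the point $1$, the atoms of $\nu$ and the null set where $\beta$ is undefined. By (2.2), $M(z,z)=\int k(z,y)\phi_j(y)\,d\nu(y)$ for $z\in E\cap I_j$. Hence $|M(z,z)|\ge1/2$ on $E$. Define
$$G=\{(x,z)\in E^2:\ |M(x,z)|\ge1/(2r)\},\qquad W=\iint_G\min\Big(N,\frac2{|x-z|}\Big)\,dx\,dz .$$

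We first bound $W$ from below. For any $z_0,\dots,z_r\in E$, the matrix $(M(z_u,z_v))$ has rank at most $r$, so it is not strictly diagonally dominant. Thus $(z_u,z_v)\in G$ for some $u\neq v$. Taking the $z_u$ independent and uniform on $E\cap Q$ shows that, for every interval $Q$,
$$|G\cap Q^2|\ge\frac{|E\cap Q|^2}{r(r+1)} .$$
Sum over the dyadic intervals of length $2^{-l}$. By the Cauchy–Schwarz inequality,
$$2^l\sum_Q|G\cap Q^2|\ge\frac{|E|^2}{r(r+1)}.$$
Two points $x,z$ share such an interval only if $2^l\le1/|x-z|$. Summing over $0\le l<s$ therefore gives
$$W\ge\frac{s|E|^2}{r(r+1)}. \tag{3.2}$$

For the upper bound fix $x\in E\cap I_i$. The intervals $I_j$ with $|i-j|\le2$ contribute at most $5$ to the integral in $z$. Suppose $d=|i-j|\ge3$. For $z\in I_j$ we have $|x-z|\ge(d-1)/N$ and $M(x,z)=H\sigma(z)$, where
$$d\sigma(y)=\phi_j(y)(x-y)k(x,y)\,d\nu(y).$$
On $I_j^*$ we have $1/N\le|x-y|\le(d+2)/N$. By (3.1), the contribution of $I_j$ is at most
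$$\frac{2N}{d-1}\cdot2rc_0\,\frac{d+2}N\int_{U\cap I_j^*}|k(x,y)|\,d\nu(y)\le10rc_0\int_{U\cap I_j^*}|k(x,y)|\,d\nu(y).$$
Each point lies in at most three of the $I_j^*$. Hence $W\le(5+30rc_0L)|E|$, and comparison with (3.2) proves the lemma. □

THEOREM 3.1. (Failure of A(i))

(a) *There is an absolute constant $c_2$ with the following property. For $m\ge2$, $L\ge1$ and every finite positive measure $\mu$ on $J$ with at least $m+1$ support points,*
$$\Big|\Big\{x\in J:\int|K_m(x,y)|\,d\mu(y)\le L\Big\}\Big|\le\frac{c_2L}{\log m}.$$

(b) *If a delta sequence has bounded CD rank, then $\int_J|\delta_m(x,y)|\,dy\to\infty$ in measure. In particular* A(i) *fails for almost every $x$.*

PROOF. (a) We may assume that $m$ is large and $L\le\log m$. Let $E$ be the set in question, and let $N$ be the largest power of $2$ not exceeding $m^{1/4}$. Let $\phi_j$ be the trapezoidal function with Lipschitz constant $N$ which is $1$ on $I_j$ and $0$ outside $I_j^*$. Its Bernstein polynomial of degree $m$ approximates it within $N/(2\sqrt m)$ and is reproduced by $K_m$. So for $x\in E\cap I_j$,
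$$\Big|\int K_m(x,y)\phi_j(y)\,d\mu(y)-1\Big|\le\frac{(L+1)N}{2\sqrt m}\le\frac12 .$$
Apply Lemma 3.1 with $U=J$ and, by (2.3), $r=2$.

(b) Straighten a compact interval $J_0\subset J^\circ$, and let $\nu$ be the image of Lebesgue measure on $J_0$. Fix $L\ge1$, $N=2^s$ and $\eta>0$. Choose $\phi_j$ with values in $[0,1]$, smooth in the original variable, compactly supported inside $I_j$, and equal to $1$ on $I_j$ outside a set of measure $\eta/N$. For large $m$, the first hypothesis of Lemma 3.1 holds outside a set of measure $2\eta$. The set where $\int|\delta_m(x,y)|\,dy\le L$ then has measure at most $2\eta+c_1r^3L/s$ in the new variable. Since $s$, $\eta$ and $J_0$ are arbitrary, (b) follows. □

Large absolute integrals do not by themselves imply divergence almost everywhere, as Fourier series show. The next two lemmas use the finiteness of the design.

LEMMA 3.2. (Few test functions) *Let $\nu$ be counting measure on a finite set $X\subset J$, and let $k$ satisfy* (2.2). *There is a family $\mathcal H$ of at most $(10N+1)19^r$ functions $h:X\to[-1,1]$, vanishing outside $U$, such that*
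$$\max_{h\in\mathcal H}\Big|\sum_{y\in X}k(x,y)h(y)\Big|\ge\tfrac12\Lambda(x)\qquad(x\in J).$$

PROOF. For each multiple $c\in J$ of $1/(10N)$, put $X_c=\{y\in X\cap U:|y-c|\ge1/(2N)\}$. The functions $f_x(y)=\langle a(x),b(y)\rangle/(c-y)$, $x\in J$, lie in a subspace of $\ell^1(X_c)$ of dimension at most $r$. Its unit sphere has a $1/9$-net with at most $19^r$ elements. For each $f$ in this net, put into $\mathcal H$ the function equal to $\operatorname{sgn}f$ on $X_c$ and $0$ elsewhere. If the subspace is trivial, use the zero function.

Given $x$, choose $c$ with $|x-c|\le1/(20N)$. On $X_c$ we have $k(x,y)=f_x(y)(c-y)/(x-y)$, and the last factor is within $1/9$ of $1$. Also $X_c$ contains every $y\in X\cap U$ with $|x-y|\ge1/N$. Thus $\Lambda(x)\le\frac{10}9\|f_x\|_1$. Some $h\in\mathcal H$ supported on $X_c$ satisfies $\sum hf_x\ge\frac89\|f_x\|_1$. For this $h$,
$$\sum_yk(x,y)h(y)\ge\tfrac79\|f_x\|_1\ge\tfrac7{10}\Lambda(x).\qquad\square$$

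LEMMA 3.3. (No maximal inequality) *Let $T_nh(x)=\sum_{y\in X_n}w_n(x,y)h(y)$ with $X_n\subset J$ finite, and let $D\subset J$ have positive measure. Suppose that, in measure on $D$,*
$$\sum_{y\in X_n}|w_n(x,y)-k_n(x,y)|\to0\qquad\text{and}\qquad T_n\phi\to\phi\quad\text{for all }\phi\in C_0(J),$$
*where the $k_n$ satisfy* (2.2) *with a common $r$. Then for every $\lambda>0$ there is $g\in C_0(J)$ with $\|g\|_\infty\le1$ and*
$$|\{x\in D:T^*g(x)>\lambda\}|>|D|/2.$$

PROOF. Put $\varepsilon=|D|/2$ and $L=2\lambda+2$. Fix $N=2^s$ with $c_1r^3L/s\le\varepsilon/4$, and put
$$\kappa=\frac{\varepsilon}{4(10N+1)19^r}.$$

*Claim.* Let $F\supset\{0,1\}$ be finite, and let $B\subset D$ have measure at least $\varepsilon$. Then there are $n$ and $h:X_n\to[-1,1]$, vanishing on $F$, such that $|T_nh|>\lambda$ on a subset of $B$ of measure at least $\kappa$.

To prove the claim, choose continuous $\phi_j:J\to[0,1]$ which vanish on $F$ and outside $I_j$, and equal $1$ on $I_j$ outside a set of measure $\varepsilon/(4N)$. For large $n$ there is $B'\subset B$ with $|B'|\ge\varepsilon/2$ such that
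$$T_n\phi_j(x)\ge\tfrac34,\qquad\sum_y|w_n(x,y)-k_n(x,y)|\le\tfrac14\qquad(x\in B'\cap I_j,\ 1\le j\le N).$$
Apply Lemma 3.1 to $k_n$, with counting measure on $X_n$ and $U=J\setminus F$. It shows that $\Lambda>L$ on a subset of $B'$ of measure at least $\varepsilon/4$. At each point of this subset, Lemma 3.2 gives $h\in\mathcal H$ with $|T_nh|>L/2-1/4>\lambda$. One member of $\mathcal H$ serves for a set of measure at least $\kappa$, which proves the claim.

The number $\kappa$ does not depend on $F$ or $B$, so we can iterate. Start with $F_0=\{0,1\}$, $g=0$ on $F_0$, and $B_0=D$. Suppose $g$ has been defined on $F_l$ and $|B_l|\ge\varepsilon$. Apply the claim to $F_l$ and $B_l$. Extend $g$ to $F_{l+1}=F_l\cup X_n$ by giving it the values of either $h$ or $-h$ on $X_n\setminus F_l$. Then
$$T_ng=T_n(g1_{F_l})\pm T_nh .$$
Wherever $|T_nh|>\lambda$, at least one of the two signs gives $|T_ng|>\lambda$. Choose the sign that succeeds on the larger part of $B_l$, and remove that part to obtain $B_{l+1}$. Then $|B_{l+1}|\le|B_l|-\kappa/2$, and later extensions do not change $T_ng$.

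After finitely many steps $|B_l|<\varepsilon$. Extend $g$ from $F_l$ to $J$ by linear interpolation. □

The next lemma is a form of the principles of Banach (1926) and Saks (1927). We include a proof because errors are present.

LEMMA 3.4. (Dichotomy) *Let $\mathcal X$ be a Banach space continuously embedded in $C(J)$. One of the following holds.*

(I) *For some set $D$ of positive measure,*
$$\sup_{\|g\|_{\mathcal X}\le1}|\{x\in D:T^*g(x)>\lambda\}|\to0\qquad\text{as }\lambda\to\infty .$$

(II) *Some $h\in\mathcal X$ has $T^*h=\infty$ almost everywhere. Moreover, for arbitrary errors,* (2.4) *holds for all $g$ in a dense $G_\delta$ subset of $\mathcal X$.*

PROOF. Let $\mathbb Q$ be the product of Lebesgue measure and $P$. Let $V(g)$ be the subset of the product space on which $\sup_n|g_n(x)|=\infty$ when the regression function is $g$. By Fatou's lemma, the sets
$$O(L,\tau)=\{g:\mathbb Q(\sup_n|g_n|>L)>\tau\}$$
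are open. For $g,h\in\mathcal X$ and all but countably many real $t$,
$$V(g+th)\supset V(g)\cup\{T^*h=\infty\}\quad\text{up to a null set}. \tag{3.3}$$
Indeed, a point of $V(g)$ with $T^*h<\infty$ lies in every $V(g+th)$. A point with $T^*h=\infty$ lies outside $V(g+th)$ for at most one $t$.

First take the errors to be zero, and put $\tau_0=\sup_h|\{T^*h=\infty\}|$. By (3.3), $O(L,\tau)$ is dense for $\tau<\tau_0$. By Baire's theorem, the supremum $\tau_0$ is attained at some $h$.

Suppose $\tau_0=1$. For arbitrary errors, (3.3) shows that the $G_\delta$ set $\bigcap_{L,l\ge1}O(L,1-1/l)$ is dense. Its members satisfy (2.4) by Fubini's theorem, so (II) holds.

Suppose $\tau_0<1$, and put $D=\{T^*h<\infty\}$. By (3.3) and the maximality of $h$, every $g$ has $T^*g<\infty$ almost everywhere on $D$. For $\eta>0$, the closed sets
$$\{g:|\{x\in D:T^*g>L\}|\le\eta\},\qquad L=1,2,\dots,$$
cover $\mathcal X$. One of them contains a closed ball, of radius $\rho$ say. Subtracting its center gives $|\{x\in D:T^*g>2L/\rho\}|\le2\eta$ whenever $\|g\|_{\mathcal X}\le1$. This is (I). □

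THEOREM 3.2. (Almost everywhere inconsistency) *Assume Condition* B. *Then some $h\in C(J)$ satisfies $\limsup_n|T_nh(x)|=\infty$ almost everywhere. For arbitrary errors,* (2.4) *holds for all $g$ in a dense $G_\delta$ subset of $C(J)$, which may depend on the design, the weights and the errors.*

PROOF. Suppose that (I) holds for $\mathcal X=C(J)$. We may shrink $D$ so that it lies in a compact interval $J_0\subset J^\circ$. For $\phi\in C_0(J)$ and $\phi'$ in the set of Condition B(ii),
$$|T_n\phi-\phi|\le|T_n\phi'-\phi'|+\|\phi-\phi'\|_\infty+T^*(\phi-\phi').$$
By (I), it follows that $T_n\phi\to\phi$ in measure on $D$.

Now restrict $T_n$ to continuous functions vanishing outside $J_0$, and straighten $J_0$. Lemma 3.3 applies. For every $\lambda$ it gives a continuous $g$ with $\|g\|_\infty\le1$ such that $T^*g>\lambda$ on a subset of $D$ whose measure is bounded below independently of $\lambda$. This contradicts (I), so (II) holds. □

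*Remark.* The first power of $x-y$ in (2.2) cannot be replaced by the second. For the Fejér kernel in Isogai's fourth example, $(x-y)^2\delta_m(x,y)=\{1-\cos2m(x-y)\}/(2\pi m)$ in the interior. This is a sum of three products, yet his consistency theorem applies.

## 4. Examples

**(1) The least squares method.** Given weights $v_{ni}>0$ and a degree $m(n)<n$, let $g_n$ minimize $\sum_iv_{ni}(Y_i-p(x_i))^2$ over the polynomials $p$ of degree at most $m(n)$.

COROLLARY 4.1. *For every design, all positive weights and every nonrandom $m(n)\to\infty$, the conclusions of Theorem* 3.2 *hold. The same is true for least squares by trigonometric polynomials of period $1$ and degree $m(n)$, provided at least $2m(n)+1$ design points are distinct modulo $1$.*

PROOF. Let $\mu$ have mass $v_{ni}$ at $x_i$. Then $w_{ni}(x)=v_{ni}K_{m(n)}(x,x_i)$, which has CD rank at most $2$ by (2.3). Each polynomial is reproduced for large $n$, so Condition B holds.

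In the trigonometric case take $\psi(x)=-\cot\pi x$. The trigonometric polynomials of degree at most $m$ are the functions $\sin^{2m}(\pi x)\,p(\psi(x))$ with $\deg p\le2m$. Those with $\deg p<2m$ vanish at $0$ and $1$. By (2.3) in the variable $\psi$, their reproducing kernel has CD rank at most $2$. One further orthonormal function adds at most $2$ to the rank. Condition B(ii) holds because the closure of the trigonometric polynomials contains $C_0(J)$. □

The case $m(n)=n-1$ with zero errors is the theorem of Erdős and Vértesi (1980). The corollary shows that no amount of oversampling removes their phenomenon.

**(2) The orthogonal series method.**

COROLLARY 4.2. *Let $\{\delta_m\}$ be a delta sequence of bounded CD rank satisfying* A(iv) *at each $x\in J^\circ$. If $m(n)\to\infty$ and $m(n)\gamma(n)\log n\to0$, then the conclusions of Theorem* 3.2 *hold for the estimator* (1.1).

PROOF. Write $m=m(n)$ and $\gamma=\gamma(n)$, and let $C(x)$ denote finite measurable functions independent of $n$. For smooth $\phi$ with compact support in $J^\circ$,
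$$\Big|T_n\phi(x)-\int_J\delta_m(x,y)\phi(y)\,dy\Big|\le C(x)\,m\gamma\,\|\phi'\|_\infty\to0 .$$
This gives B(ii).

Let $a_m,b_m$ represent $\delta_m$ as in (2.1). When $x_{i-1}>0$, $x_i<1$ and $x\ne x_i$, put
$$k_n(x,x_i)=\frac{\langle a_m(x),\int_{A_i}b_m(u)\,du\rangle}{\psi(x)-\psi(x_i)},$$
and put $k_n(x,x_i)=0$ otherwise. For distinct $x,x_i\in J_0$ and large $n$,
$$|w_{ni}(x)-k_n(x,x_i)|=\Big|\int_{A_i}\delta_m(x,u)\frac{\psi(u)-\psi(x_i)}{\psi(x)-\psi(x_i)}\,du\Big|\le C(x)\,m\gamma\,\frac{|A_i|}{|x-x_i|}.$$
The points within $n^{-2}$ of a design point form a set of measure at most $2/n$. Over its complement, $\sum_i|A_i|/|x-x_i|$ has integral at most $4\log n$. Markov's inequality now gives B(i). □

Isogai's assumptions on $m(n)$ and $\gamma(n)$ imply the ones used here. The corollary covers the Fourier kernel $\sin((2m+1)\pi(x-y))/\sin\pi(x-y)$, with $\psi(x)=-\cot\pi x$. It also covers the Legendre kernel, with $\psi(x)=x$. There A(iv) follows from the local boundedness of the orthonormal polynomials in $J^\circ$ when $y$ is near $x$, and from (2.3) and $\|p_m\|_\infty=O(\sqrt m)$ otherwise.

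**(3) The Dirichlet kernel.** In (1.1), take
$$\delta_m(x,y)=\frac{\sin m(x-y)}{\pi(x-y)},\qquad m(n)=[n^q],\quad0<q<1 .$$
Call a design *admissible* if $\gamma(n)=O(1/n)$. Let $\omega\not\equiv0$ be a modulus of continuity, that is, a continuous nondecreasing subadditive function with $\omega(0)=0$. Let $H^\omega$ be the Banach space with norm
$$\|g\|_\infty+\sup_{x\ne y}\frac{|g(x)-g(y)|}{\omega(|x-y|)}.$$
Call a design *good* for $\omega$ if $T_ng\to g$ almost everywhere for every $g\in H^\omega$. Call it *bad* if alternative (II) of Lemma 3.4 holds with $\mathcal X=H^\omega$.

THEOREM 4.1. (Critical smoothness) *With limits taken as $t\downarrow0$, the following hold.*

(a) *If $\omega(t)\log(1/t)\to0$, every admissible design is good.*

(b) *If $\omega(t)\log(1/t)\to\infty$, the design $x_i=i/n$ is bad.*

(c) *If $\omega(t)\log\log(1/t)\to0$, some admissible design is good.*

(d) *If $\omega(t)\log\log(1/t)\to\infty$, every admissible design is bad.*

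*Suppose further that the errors are one i.i.d. centered sequence with a moment of order $\alpha>1$, and that $q<1-1/\alpha$. Then, for a good admissible design and $g\in H^\omega$, w.p.1 $g_n\to g$ almost everywhere.*

PROOF. Put $S_mf(x)=\int_J\delta_m(x,y)f(y)\,dy$ and $g^{[n]}=\sum_{i\le n}g(x_i)1_{A_i}$, so that $T_ng=S_{m(n)}g^{[n]}$. By Plancherel's theorem, $S_m$ has norm at most $1$ on $L^2(J)$. Also $\int_J|\delta_m(x,y)|\,dy=O(\log m)$.

Extend $f$ by zero to $[-\pi,\pi]$. On $J$, the difference between $S_mf$ and the $m$-th Fourier partial sum of $f$ is $O(\|f\|_\infty)$, and it tends to zero by the Riemann–Lebesgue lemma. Hence, for bounded $f$, the theorem of Carleson (1966) gives $S_mf\to f$ almost everywhere, and the exponential estimate of Hunt (1968) gives
$$|\{x\in J:\sup_m|S_mf(x)|>t\}|\le C\exp(-ct/\|f\|_\infty), \tag{4.1}$$
with absolute constants $C,c>0$.

*Proof of* (a). We have $T_ng-S_{m(n)}g=O(\omega(\gamma(n))\log n+m(n)\gamma(n))\to0$.

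*Proof of* (c). For $2^j\le n<2^{j+1}$, put $x_i=i2^{-j}$ for $i<2^j$, and place the remaining points in $(1-2^{-j},1]$. On $(0,1-2^{-j}]$ the difference $g^{[n]}-g$ is a function $f_j$ depending only on $j$, with $\|f_j\|_\infty=o(1/\log j)$. The remaining interval contributes $O(m(n)2^{-j})\to0$. By (4.1) and the Borel–Cantelli lemma, $\sup_m|S_mf_j|\to0$ almost everywhere. This use of (4.1) follows Oskolkov (1974).

*Proof of* (b) *and* (d). We show that alternative (I) fails. Fix an integer $\ell\ge\max(1/q,1/(1-q))$. Let $N$ be large and $R=N^2$. Choose sample sizes $n_1<\dots<n_R$ as follows. For (b), take primes in $[R^\ell,2R^\ell]$. For (d), take $n_l=R^{\ell l}$. Put $\rho=n_R^{-2}$ and $m_l=m(n_l)$. Then $m_l\ge N$ and $m_l\gamma(n_l)=O(1/R)$.

In case (b), $\log(1/\rho)\sim4\ell\log N$. In case (d), $\log\log(1/\rho)\sim2\log N$. So in both cases
$$\omega(\rho)\log N\to\infty\qquad\text{as }N\to\infty. \tag{4.2}$$

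Call a design point $x_i$ of stage $l$ *free* if $|A_i|\ge\rho$ and $x_i$ is at distance at least $\rho$ from all design points of earlier stages. The free points of all stages form a $\rho$-separated set. At each stage, the cells of the nonfree points have total length $O(R^{-2})$. In case (b) this is because only the point $1$ can fail to be free. In case (d) the total length is at most
$$n_l\rho+2(n_1+\dots+n_{l-1})\gamma(n_l)=O(R^{-2}),$$
since each earlier point is within $\rho$ of at most two points with $|A_i|\ge\rho$.

For $\xi_l\in J$ and $\theta_l\in[0,2\pi)$ put
$$h_l(y)=\cos(m_ly+\theta_l)\operatorname{sgn}(y-\xi_l)\,1_{\{|y-\xi_l|\ge2/N\}} .$$
Let $|x-\xi_l|\le1/N$. The product formula for sine and cosine gives
$$S_{m_l}h_l(x)=-\frac{\sin(m_lx+\theta_l)}{2\pi}\int_{\{y\in J:\,|y-\xi_l|\ge2/N\}}\frac{dy}{|y-x|}+e ,$$
where $|e|\le N/m_l\le1$ by the second mean value theorem. The integral is at least $\log(N/6)$.

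Choose all $\xi_l$ and $\theta_l$ independently and uniformly. For fixed $x$ and $l$, the conditions $|x-\xi_l|\le1/N$ and $|\sin(m_lx+\theta_l)|\ge1/2$ hold together with probability at least $1/(2N)$. Hence for some choice,
$$\max_l|S_{m_l}h_l|\ge(4\pi)^{-1}\log(N/6)-1$$
outside a set of measure $e^{-N/2}$.

Let $f$ equal $h_l$ at the free points of stage $l$. Extend it linearly between consecutive free points, and as a constant beyond the extreme ones. Then $|f|\le1$, and $f$ has Lipschitz constant at most $2/\rho$. Since $t\omega(\rho)/\rho\le2\omega(t)$ for $t\le\rho$, the $H^\omega$ norm of $\omega(\rho)f$ is at most $\omega(1)+4$.

On the cell of a free point of stage $l$, we have $|f^{[n_l]}-h_l|\le m_l\gamma(n_l)$ unless the closed cell contains one of the at most two jumps of $h_l$. Therefore $\|f^{[n_l]}-h_l\|_2^2=O(R^{-2})$. By Chebyshev's inequality, $|T_{n_l}f-S_{m_l}h_l|\le1$ for all $l\le R$ outside a set of measure $O(1/R)$. Consequently
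$$T^*(\omega(\rho)f)\ge\omega(\rho)\{(4\pi)^{-1}\log(N/6)-2\}$$
outside a set whose measure tends to zero. By (4.2), alternative (I) fails.

*The errors.* Fix $x$. We have $\max_i|w_{ni}(x)|=O(n^{q-1})$ and $\sum_iw_{ni}(x)^2=O(n^{q-1}\log n)$. Put $Z_i'=Z_i1_{\{|Z_i|\le i^{1/\alpha}\}}$. W.p.1, $Z_i'=Z_i$ for all large $i$. Since $|\mathrm EZ_i'|=O(i^{1/\alpha-1})$,
$$\sum_i|w_{ni}(x)\,\mathrm EZ_i'|=O(n^{q-1+1/\alpha})\to0 .$$
The terms $w_{ni}(x)(Z_i'-\mathrm EZ_i')$ are uniformly $O(n^{q-1+1/\alpha})$. Their total variance is $O(n^{q-1+(2/\alpha-1)^+}\log n)$. Both exponents are negative, so Bernstein's inequality and the Borel–Cantelli lemma give $\sum_iw_{ni}(x)Z_i\to0$ w.p.1. Fubini's theorem yields the last assertion. □

*Remark.* Theorem 4.1 does not decide the cases in which $\omega(t)\log(1/t)$ or $\omega(t)\log\log(1/t)$ tends neither to $0$ nor to $\infty$. None of our results concerns degrees or weights chosen from the responses.
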